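\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{TSS: Transient Star Sampling for Triangle Estimation in Random-Order Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Consider a graph with $M$ edges, $\Lambda$ wedges and $\Delta$ triangles whose edges arrive in random order. The PES algorithm of Etemadi and Lu needs a pool of about $\Lambda/(\eps^2\Delta)$ wedges to estimate $\Delta$ with relative standard error $\eps$, and its error grows when triangles share edges. We introduce TSS (Transient Star Sampling), which replaces long-lived wedges by short-lived stars. Its estimator is unbiased. On every graph of degeneracy $\kappa$ it reaches error $\eps$ in one pass with memory
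$\tO\big(M\kappa^{2/3}/(\eps^2\Delta)+\eps^{-1}\sqrt{M\kappa/\Delta}\big)$.
The best earlier bound in these parameters, $\tO(M\kappa/\Delta)$ for constant $\eps$, takes six passes and is optimal in arbitrary order. We also prove a lower bound for all one-pass algorithms. In a polynomial range of parameters it matches TSS up to logarithms, including the dependence on $\eps$. In that range the optimal memory is the square root of the PES pool size.
\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

The triangle count $\Delta$ measures how tightly a network is knit. Together with the number $\Lambda$ of wedges, or paths of length two, it determines the clustering coefficient $\mathcal C=3\Delta/\Lambda$. When the $M$ edges arrive as a stream that is too long to store, $\Delta$ has to be estimated. The question is then how much memory is needed for a given relative standard error, $\mathrm{RSE}=\sqrt{\var}/\Delta$.

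Etemadi and Lu \cite{EL} answer it with Priority Edge Sampling (PES). PES keeps each edge with probability $p$ and maintains a pool of $n$ wedges that extend the kept edges. Its estimator is unbiased. For a randomly ordered stream and small $p$, their variance formula reads
\begin{equation}\label{eq:pes}
\mathrm{RSE}^2\approx\frac{\Lambda}{n\Delta}+\frac{2\Phi}{5p\Delta^2},
\end{equation}
where $\Phi$ counts the pairs of triangles with a common edge. Their main theorem drops the second term and concludes that the RSE is about the inverse square root of the number of closed wedges in the pool. Even then, error $\eps$ requires $n\approx 1/(\eps^2\mathcal C)$.

We give an algorithm for random-order streams, called TSS (Transient Star Sampling), that removes the term in $\Phi$ and shrinks the pool polynomially. A star with $k$ leaves contains about $k^2$ wedges. Watching it for a $k^{-2}$ fraction of the stream reveals as many closing edges as watching one wedge throughout, at $1/k$ of the average memory. Let
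\[
\Lambda_*=\sum_{uv\in\mathcal E}\min(d_u,d_v)\le\min\{\Lambda+M,\;2M\kappa\},
\]
where $d_u$ is the degree of $u$ and $\kappa$ is the degeneracy. Our main result, Theorem~\ref{thm:main}, is an unbiased estimator with $\mathrm{RSE}\le\eps$ on every graph and memory
\begin{equation}\label{eq:main}
\tO\left(\min\left\{\frac{M^{1/3}\Lambda_*^{2/3}}{\eps^2\Delta}+\frac1\eps\sqrt{\frac{\Lambda_*}{\Delta}},\;\;\frac{M}{\eps\sqrt\Delta}\right\}\right).
\end{equation}
No term of the variance is neglected. For constant $\eps$, \eqref{eq:main} improves the six-pass bound $\tO(M\kappa/\Delta)$ of Bera and Seshadhri \cite{BS} by the factor $\min\{\kappa^{1/3},\sqrt{M\kappa/\Delta}\}$, in one pass.

Our contributions are: 1) the TSS algorithm; 2) proofs of its unbiasedness, variance and peak memory; and 3) a lower bound, Theorem~\ref{thm:lower}, which shows that the square-root term in \eqref{eq:main} is necessary for all one-pass algorithms, whether or not they sample.

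\section{Background and Related Work}

The input is a simple graph $G(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$. Its edges arrive in uniformly random order, and $N$ and $M$ are known. Probabilities are over the order and the coins of the algorithm. Memory is counted in words of $O(\log N)$ bits unless stated otherwise, and $\tO$ hides only powers of $\log N$. Table~\ref{tab:not} lists the main symbols.

The degeneracy $\kappa$ is the largest minimum degree of a subgraph. The edges can be oriented with out-degrees at most $\kappa$, and charging each edge the degree of its tail gives $\Lambda_*\le2M\kappa$ \cite{CN}. Also $\Lambda_*\le\frac12\sum_v d_v^2=\Lambda+M$. An edge $uv$ lies in fewer than $\min(d_u,d_v)$ triangles, so $\Lambda_*\ge\max\{M,3\Delta\}$.

\begin{table}[h]\centering
\caption{Notation}\label{tab:not}
\begin{tabular}{ll}\toprule
$N,\ M,\ \Lambda,\ \Delta$ & numbers of nodes, edges, wedges and triangles\\
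$\Lambda_*$ & sum over all edges of the smaller endpoint degree\\
$k,\ B$ & star size and variance parameter\\
$K,\ W$ & numbers of slots and ticks\\
$D,\ p_D,\ q_D$ & a degree scale, and its node and edge sampling rates\\
$H$ & set of hubs\\\bottomrule
\end{tabular}
\end{table}

Throughout, $L$ is the least power of two above $C_0\log N$, for a large constant $C_0$. Let $X$ be a sum of independent variables with values in $[0,2]$. By Bernstein's inequality,
\begin{equation}\label{eq:ch}
|X-\E X|\le\tfrac12\E X+L/100
\end{equation}
except with probability $N^{-20}$.

\subsection{Methods for arbitrary order}
Take $\eps$ constant. One pass can require $\Omega(M)$ bits even when triangles are plentiful \cite{BOV}. If each edge lies in at most $\Delta_E$ triangles and each node in at most $\Delta_V$, the optimal one-pass bound is $\tO(M(\Delta_E+\sqrt{\Delta_V})/\Delta)$ \cite{KP,JK}. It is incomparable with \eqref{eq:main}. It is reached by sampling nodes and then edges at those nodes, a scheme that TSS borrows.

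With a constant number of passes, the optimal bound is $\tO(\min\{M/\sqrt\Delta,M^{3/2}/\Delta\})$ \cite{MVV,BC}. In terms of degeneracy, Bera and Seshadhri \cite{BS} give the upper bound $\tO(M\kappa/\Delta)$ and a matching constant-pass lower bound. Like them, and following Chiba and Nishizeki \cite{CN}, we look for a triangle from a node of small degree.

\subsection{Methods for random order}
McGregor and Vorotnikova \cite{MV} use $\tO(\eps^{-2}M/\sqrt\Delta)$ memory in one pass. They also give a lower bound for $\Delta\le\sqrt M$, which places no restriction on $\kappa$. Their algorithm uses a prefix of the stream to recognize heavy edges, and we use one to recognize heavy nodes. Etgar, Gilbert, Liu and McGregor \cite{E1,E2} study how to do without a prior estimate of $\Delta$, with memory bounds no smaller than $M/\sqrt\Delta$. Cutting the stream into segments of multinomial lengths, as we do below, appears in \cite{E2}.

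Two other ingredients have precedents. Jha, Seshadhri and Pinar \cite{JSP} exploit the fact that stored edges form quadratically many wedges. Shin \cite{Shin} holds recent edges in a temporary waiting room.

\section{Naive Slot Sampling (NSS)}\label{sec:nss}

We begin with a simple algorithm that shows how short storage times can remove $\Phi$. It is an analogue of colorful sampling \cite{PT} in which arrival times color the edges.

Cut the stream into $K$ consecutive \emph{slots} whose lengths follow the uniform multinomial distribution. This can be done online: if $M'$ edges and $K'$ slots remain, the next length is $\mathrm{Bin}(M',1/K')$. Since the order is uniform, the edges receive independent uniform slots. NSS stores the current slot, counts the triangles inside it, and then discards it. The estimator $\widehat\Delta_{NSS}$ is $K^2$ times the total count.

Given the slot of any one of its edges, a triangle is counted with probability $K^{-2}$. Two triangles share at most one edge, and given the slot of that edge they are counted independently. The indicators of the triangles are therefore pairwise independent. Applying \eqref{eq:ch} to the slot lengths, we obtain the following.

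\begin{theorem}\label{thm:nss}
For $1\le K\le N^3$, the estimator $\widehat\Delta_{NSS}$ is unbiased and has variance $(K^2-1)\Delta$. With probability at least $1-1/N$, NSS uses $O(M/K+L)$ words.
\end{theorem}

Taking $K\approx\eps\sqrt\Delta$ gives the last bound in \eqref{eq:main}. In particular, the factor $\eps^{-2}$ in the bound of \cite{MV} can be lowered to $\eps^{-1}$ at constant success probability. To save more, we must store only a small part of each slot.

\section{Transient Star Sampling (TSS)}

\subsection{The algorithm}
TSS collects stars with about $k$ leaves during one slot and waits for their closing edges during a later slot. The right sampling rate depends on the degree of the center, which is unknown, so TSS tries all degree scales. A short probation discards edges whose endpoints have too small a degree for the scale. Edges between nodes of very large degree are treated separately, because they may lie in many triangles.

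The parameters are powers of two $k$ and $B$ with $k\ge L$ and $k^4\le B\le N^3$. Put $K=k^2$ and $W=B/k$. The \emph{scales} are $D=k^3,2k^3,4k^3,\dots,W$, and their sampling rates are
\[
p_D=\min\Big\{1,\frac{D^2}{BK}\Big\},\qquad q_D=\max\Big\{\frac{k^3}{D},\frac DW\Big\}\le1 .
\]
Checking the cases $D^2\le BK$ and $D^2>BK$ gives
\begin{equation}\label{eq:rates}
p_Dq_D=\frac DW,\qquad p_Dq_D^2\ge\frac{K^2}{B},\qquad p_W=q_W=1,\qquad q_D=\frac{k^3}{D}\ \text{ if }p_D<1 .
\end{equation}
We first define the estimator and then describe how to compute it.

\emph{Hubs.} Store a prefix of length $\mathrm{Bin}(M,L/W)$. It contains each edge independently with probability $L/W$. A node with at least $L$ edges in the prefix is a \emph{hub}. Let $H$ be the set of hubs. An edge with both ends in $H$ is a \emph{hub edge}.

\emph{Ticks and slots.} Cut the rest of the stream into $W$ \emph{ticks} of multinomial lengths, as in Section~\ref{sec:nss}. Replay each prefix edge in a fresh uniform tick. The ticks of all $M$ edges are then uniform, independent, and independent of $H$. Group the ticks into $K$ consecutive slots of equal length. A hub edge that falls in slot 1, 2 or 3 is postponed to a fresh uniform slot in $\{4,\dots,K\}$. Let $s(e)$ be the final slot of $e$. Given $H$, these slots are independent. They are uniform on $\{4,\dots,K\}$ for hub edges and on $\{1,\dots,K\}$ for all other edges.

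\emph{Offers.} For $v\notin H$, let $X_i(v)$ be the number of edges at $v$ in slot $i$. The \emph{level} $\ell_i(v)$ is the least scale $D\ge KX_i(v)$, or $W$ if there is none. For $v\notin H$ and $1\le i\le K-3$, a triangle $\tau=\{v,u,w\}$ \emph{fits} $(v,i)$ if
\[
s(vu)=s(vw)=i,\qquad s(uw)=i+3 .
\]
A triangle fits at most one pair. It is \emph{offered} at $(v,i)$ if it fits $(v,i)$ and $v$ has the least level $\ell_{i+2}$ among its non-hub nodes, with ties broken by label. Its scale is then $D=\ell_{i+2}(v)$. A triangle of three hubs is offered if its three edges have the same slot. Define
\[
Z_\tau=\omega_\tau\mathbf 1[\tau\text{ is offered}],\qquad
\omega_\tau=\begin{cases}K^3/(K-3)&\text{if $\tau$ has at most one hub,}\\ K^2&\text{if $\tau$ has two hubs,}\\ (K-3)^2&\text{if $\tau$ has three hubs.}\end{cases}
\]
In all cases $\omega_\tau\le2K^2$.

\emph{Sampling.} Each triple $(v,i,D)$ is \emph{active} with probability $p_D$. This is decided by an $L$-wise independent hash function, which takes $O(L)$ words. Each edge $vu$ gives two arcs $(v,u)$ and $(u,v)$. For every scale $D$, each arc is independently \emph{$D$-marked} with probability $q_D$. If $\tau=\{v,u,w\}$ is offered at $(v,i)$ with scale $D$, set
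\[
Y_\tau=\frac{\omega_\tau}{p_Dq_D^2}\,\mathbf 1[(v,i,D)\text{ is active, and }(v,u),(v,w)\text{ are $D$-marked}].
\]
For all other triangles set $Y_\tau=Z_\tau$. The estimator is $\widehat\Delta_{TSS}=\sum_\tau Y_\tau$.

\medskip
\noindent\textbf{Algorithm 1 (TSS).} Find $H$, and then process the edges tick by tick. Steps 1--4 are run for every $i\le K-3$ and every scale $D$.
\begin{enumerate}
\item \emph{Collect.} When an arc $(v,u)$ with $v\notin H$ arrives in slot $i$, add $u$ as a leaf of the star $(v,i,D)$ if this triple is active and the arc is $D$-marked. Refuse the leaf if $p_D<1$ and the star already has $5k$ leaves. Empty stars are not stored.
\item \emph{Probation.} If $D>k^3$, count the edges at $v$ and at $u$ during the next $LW/D$ ticks. Then delete the leaf, unless each of $v$ and $u$ is a hub or has received at least $L/10$ edges. Since $D\ge LK$, probation is over by the end of slot $i+1$.
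\item \emph{Measure.} During slot $i+2$, compute $X_{i+2}$ for all non-hub nodes of the remaining stars.
\item \emph{Close.} For each edge $uw$ of slot $i+3$ and each star $(v,i,D)$ with leaves $u$ and $w$, test whether $\tau=\{v,u,w\}$ is offered at $(v,i)$ with scale $D$. If so, add $\omega_\tau/(p_Dq_D^2)$ to the output. Discard these stars at the end of the slot.
\item \emph{Hub triangles.} In every slot, store the hub edges of that slot and add $(K-3)^2$ for each triangle they form.
\end{enumerate}

\subsection{Example}
We ignore constants and logarithms here. Let $G$ consist of one clique on $d+1$ nodes and many copies of the complete bipartite graph with $d$ nodes on each side, with $M\ge d^3$. Then $\Delta\approx d^3$ and $\Lambda\approx Md$. For constant error take $B\approx d^3$ and $k\approx d^{1/3}$, so there are $K\approx d^{2/3}$ slots. There are no hubs and all levels are about $d$. At that scale $p_D\approx d^{-5/3}$ and $q_D\approx1$.

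The clique has $d^{5/3}$ pairs of a node and a slot, so a constant number of its stars are active. Each has $d^{1/3}$ leaves and hence $d^{2/3}$ wedges. Each wedge is closed in the appointed slot with probability $d^{-2/3}$, so a constant number of triangles are seen. The memory is $Mp_D/K\approx M/d^{7/3}$. On this graph the PES pool, and the bounds of \cite{BS} and \cite{JK}, are all of order $M/d^2$.

\subsection{The unbiased estimator}\label{sec:unb}
Condition on $H$. Averaging over the hash function and the marks gives $\E[Y_\tau\mid s]=Z_\tau$, so it suffices to show that $\E Z_\tau=1$.

Suppose $\tau$ contains a hub edge $e$. It has at most one non-hub node, so levels do not affect whether it is offered. Given $s(e)$, it is offered exactly when its other two edges take one prescribed slot. This has probability $K^{-2}$ if $\tau$ has two hubs and $(K-3)^{-2}$ if it has three. Thus $Z_\tau$ depends only on the slots of the edges of $\tau$, and
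\begin{equation}\label{eq:hub}
\E[Z_\tau\mid s(e)]=1\qquad\text{for every hub edge $e$ of $\tau$.}
\end{equation}

Suppose $\tau$ contains no hub edge, and fix the slots of all other edges. If $\tau$ fits $(v,i)$, none of its own edges is in slot $i+2$. The fixed slots therefore determine, for each $i$, one node $v_i$ such that $\tau$ is offered in slot $i$ exactly when it fits $(v_i,i)$. These $K-3$ events are disjoint, and each has probability $K^{-3}$. In both cases, then,
\begin{equation}\label{eq:others}
\E[Z_\tau\mid\text{the slots of the edges outside }\tau]=1 .
\end{equation}
Summing over the triangles proves the next theorem.

\begin{theorem}\label{thm:unb}
For every graph, $\E[\widehat\Delta_{TSS}\mid H]=\Delta$. In particular, $\widehat\Delta_{TSS}$ is unbiased.
\end{theorem}

\subsection{The variance}
Keep $H$ fixed. By the law of total variance,
\begin{equation}\label{eq:total}
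\var(\widehat\Delta_{TSS})=\E\,\var\Big(\sum_\tau Y_\tau\Bigm|s\Big)+\var\Big(\sum_\tau Z_\tau\Big).
\end{equation}
We use repeatedly that an edge takes any given slot with probability at most $2/K$.

\emph{The first term.} Given $s$, the variables $Y_\tau$ and $Y_{\tau'}$ are uncorrelated unless both triangles are offered at the same $(v,i)$. In that case they have the same scale $D$. If they share $c\in\{0,1,2\}$ edges at $v$, then
\begin{equation}\label{eq:cov}
\cov(Y_\tau,Y_{\tau'}\mid s)=\omega_\tau\omega_{\tau'}\Big(\frac1{p_Dq_D^c}-1\Big).
\end{equation}
The case $c=2$ means $\tau=\tau'$. As $\tau$ is offered with probability $1/\omega_\tau$, \eqref{eq:rates} shows that it contributes at most $\omega_\tau B/K^2\le2B$.

Now let $c\le1$, and fix $\tau,\tau',v,i$. Both triangles fit $(v,i)$ with probability at most $(2/K)^{6-c}$. Condition on this event. Then $X=X_{i+2}(v)$ has the law $\mathrm{Bin}(d_v-4+c,1/K)$. Let $D=\ell_{i+2}(v)$. If $D=W$, then \eqref{eq:cov} vanishes. Otherwise $D\ge K\max\{k,X\}\ge K(X+2)/2$. In either case,
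\[
\frac1{p_Dq_D}-1\le\frac{2W}{K(X+1)},\qquad \frac1{p_D}-1\le\frac{4B}{K(X+1)(X+2)} .
\]
For $X\sim\mathrm{Bin}(j,1/K)$, the binomial theorem gives
\[
\E\frac1{X+1}\le\frac K{j+1},\qquad \E\frac1{(X+1)(X+2)}\le\frac{K^2}{(j+1)(j+2)} .
\]
Given $\tau$ and $v$, there are at most $2(d_v-2)$ partners $\tau'$ with $c=1$ and at most $\binom{d_v-2}2$ with $c=0$. There are fewer than $K$ values of $i$. When such partners exist, the two cases therefore contribute at most
\begin{align*}
2(d_v-2)\cdot K\cdot(2/K)^5\cdot4K^4\cdot\frac{2W}{d_v-2}&=512\,W,\\
\binom{d_v-2}2\cdot K\cdot(2/K)^6\cdot4K^4\cdot\frac{4BK}{(d_v-2)(d_v-3)}&=512\,B .
\end{align*}
There are at most $3\Delta$ pairs $(\tau,v)$, and $W\le B$. So the first term of \eqref{eq:total} is $O(B\Delta)$.

\emph{The second term.} Each triangle has $\var(Z_\tau)\le\omega_\tau\le2K^2\le2B$. Pairs of distinct triangles are of three kinds.

(a) \emph{They share a hub edge $e$.} Given $s(e)$, the variables $Z_\tau$ and $Z_{\tau'}$ are independent, and by \eqref{eq:hub} both have mean one. Their covariance is zero.

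(b) \emph{They share no edge.} Each triangle can still affect the levels used by the other. The spacing $i,\,i+2,\,i+3$ prevents the two effects from occurring together. Fix the slots of all edges outside the two triangles. Let $Z^\circ_\tau$ be $Z_\tau$ computed with the edges of $\tau'$ left out of all counts $X_j$, and put $U_\tau=Z_\tau-Z_\tau^\circ$. Define $Z^\circ_{\tau'}$ and $U_{\tau'}$ symmetrically. Then
\[
Z_\tau Z_{\tau'}=Z_\tau Z^\circ_{\tau'}+Z^\circ_\tau Z_{\tau'}-Z^\circ_\tau Z^\circ_{\tau'}+U_\tau U_{\tau'} .
\]
Each $Z^\circ$ depends only on the slots of its own triangle, and it has mean one by the proof of \eqref{eq:others}. Together with \eqref{eq:others}, this shows that each of the first three products has mean one.

If $U_\tau U_{\tau'}\ne0$, then $\tau$ occupies slots $i$ and $i+3$, and $\tau'$ occupies slots $i'$ and $i'+3$, for some $i$ and $i'$. Moreover, $\tau'$ has an edge in slot $i+2$, and $\tau$ has an edge in slot $i'+2$. Hence both $i'-i$ and $i-i'$ lie in $\{2,-1\}$, which is impossible. Thus $\E[Z_\tau Z_{\tau'}]=1$, and the covariance is zero.

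(c) \emph{They share an edge $e$ that is not a hub edge.} Given $s(e)$, each triangle can fit in at most three ways, and each way prescribes the slots of its other two edges. So $\E[Z_\tau Z_{\tau'}]\le4K^4(12/K^2)^2=O(1)$. A triangle has at most $3\delta$ such partners, where $\delta$ is the largest degree of a non-hub (zero if there is none).

Altogether $\var(\widehat\Delta_{TSS}\mid H)=O((B+\delta)\Delta)$. Applying \eqref{eq:ch} to the prefix shows that, except with probability $N^{-19}$,
\begin{equation}\label{eq:H}
d_v\ge W/2\ \text{ for all }v\in H,\qquad d_v\le3W\ \text{ for all }v\notin H .
\end{equation}
Hence $\E\delta\le3W+1=O(B)$. By Theorem~\ref{thm:unb} the conditional mean does not depend on $H$, so we may average the conditional variance over $H$.

\begin{lemma}\label{lem:var}
There is an absolute constant $C_1\ge4$ such that $\var(\widehat\Delta_{TSS})\le C_1B\Delta$ for every graph.
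\end{lemma}

\subsection{The memory}

\begin{lemma}\label{lem:mem}
With probability at least $1-1/N$, Algorithm~1 outputs $\widehat\Delta_{TSS}$ and at all times uses
\[
\tO\Big(k+\frac{Mk^2}{B}+\frac{\Lambda_*}{Bk}\Big)\quad\text{words.}
\]
\end{lemma}

\begin{proof}
We use fewer than $N^{15}$ concentration bounds, each failing with probability at most $N^{-20}$, and we assume that all of them hold. They include \eqref{eq:H}. They also include \eqref{eq:ch} for the number of edges at each node in each interval of ticks, and for the number of $D$-marked arcs leaving each node in the ticks of each slot.

\emph{The output.} Every term that the algorithm adds is a term of $\widehat\Delta_{TSS}$, and Step~5 misses no triangle of three hubs. Let $Y_\tau\ne0$, with $\tau$ offered at $(v,i)$ with scale $D$. We must show that its two leaves are neither refused nor deleted.

Suppose $p_D<1$. Then $D<W$, so $X_{i+2}(v)\le D/K$. Since $D/K\ge L$, \eqref{eq:ch} gives $d_v\le3D$. By \eqref{eq:rates}, the number of $D$-marked arcs leaving $v$ in slot $i$ has mean $d_vq_D/K\le3k$. It is therefore at most $5k$, and no leaf is refused.

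Suppose $D>k^3$. Each non-hub node $u$ of $\tau$, including $v$, has level at least $D$. So $X_{i+2}(u)>D/(2K)\ge L$, and \eqref{eq:ch} gives $d_u\ge D/4$. In any $LW/D$ consecutive ticks, $u$ then receives at least $L/8-L/100>L/10$ edges. Both leaves pass probation.

\emph{The stars.} A node that receives $L/10$ edges in $LW/D$ ticks has degree at least $D/20$, by \eqref{eq:ch}. So does a hub, by \eqref{eq:H}. For $D>k^3$ let $\mathcal E_D$ be the set of edges whose two ends have degree at least $D/20$, and let $\mathcal E_{k^3}=\mathcal E$. Summing a geometric series for each edge,
\begin{equation}\label{eq:sum}
\sum_D D\,|\mathcal E_D|\le Mk^3+40\Lambda_* .
\end{equation}

Fix a tick $t$, a slot $i$ and a scale $D$. Let $F$ be the set of $D$-marked arcs whose edge either has its tick in $[t-LW/D,\,t]$, or belongs to $\mathcal E_D$ and has its tick in slot $i$. Every arc held during tick $t$ in a star $(\cdot,i,D)$ belongs to $F$. By \eqref{eq:ch},
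\[
|F|=O\big(q_D(ML/D+|\mathcal E_D|/K)+L\big).
\]
We claim that at most $2(p_D|F|+5kL)$ such arcs are held. This is clear if $p_D=1$. Otherwise let $F_v$ be the set of arcs of $F$ that leave $v$. The number held is at most
\[
J=\sum_v\mathbf 1[(v,i,D)\text{ is active}]\,\min\{|F_v|,5k\}.
\]
Given $F$, the terms are $L$-wise independent and lie in $[0,5k]$. Expand $J^L$ and sum over one index at a time. New indices contribute a factor of at most $p_D|F|$ in total. Each of the fewer than $L$ repeated indices contributes at most $5k$. Thus $\E[J^L\mid F]\le(p_D|F|+5kL)^L$, and by Markov's inequality the claim fails with probability at most $2^{-L}\le N^{-20}$.

By \eqref{eq:rates} and $WK=Bk$, the number of arcs held is therefore
\[
O\Big(\frac{MLk}{B}+\frac{D|\mathcal E_D|}{Bk}+kL\Big).
\]
Each arc needs $O(1)$ words, including its counters. At most four values of $i$ are in progress at once, and there are $O(\log N)$ scales. With \eqref{eq:sum}, the stars fit in the stated memory.

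\emph{The rest.} The prefix and $H$ take $O(ML/W+L)=O(MLk/B+L)$ words. By \eqref{eq:H} there are at most $2\Lambda_*/W$ hub edges. Applying \eqref{eq:ch} given $H$, the postponed ones and those of any one slot number $O(\Lambda_*/(Bk)+L)$.
\end{proof}

\subsection{The best star size}
The bound of Lemma~\ref{lem:var} does not involve $k$, so $k$ can be chosen to minimize the memory. As is usual for this problem, the parameters are set from bounds supplied in advance.

\begin{theorem}\label{thm:main}
Suppose we are given $\eps\in(0,1)$ and numbers $\Delta_0,A$ with $1\le\Delta_0\le\Delta$ and $A\ge\Lambda_*$. There is an unbiased estimator of $\Delta$ with $\mathrm{RSE}\le\eps$ that a one-pass algorithm outputs with probability at least $1-1/N$, using
\[
\tO\left(\min\left\{\frac{M^{1/3}A^{2/3}}{\eps^2\Delta_0}+\frac1\eps\sqrt{\frac A{\Delta_0}},\;\;\frac M{\eps\sqrt{\Delta_0}}\right\}\right)
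\]
words. In particular, for graphs of degeneracy at most $\kappa$ the memory is
\[
\tO\left(\frac{M\kappa^{2/3}}{\eps^2\Delta_0}+\frac1\eps\sqrt{\frac{M\kappa}{\Delta_0}}\right).
\]
\end{theorem}

\begin{proof}
If $\eps^2\Delta_0<C_1$, store the whole graph, which is within the bound because $A\ge M$. Otherwise let $B$ be the largest power of two that is at most $\eps^2\Delta_0/C_1$. Any unbiased estimator with variance at most $C_1B\Delta$ then has $\mathrm{RSE}\le\eps$. By Theorem~\ref{thm:nss}, NSS with $\lceil\sqrt B\rceil$ slots gives such an estimator in $\tO(M/\sqrt B)$ words. This is the second bound in the minimum.

For the first bound, put
\[
k_0=\min\{(A/M)^{1/3},(A/B)^{1/2}\}\ge1,
\]
and let $k$ be the least power of two that is at least $\max\{k_0,L\}$. Then $k_0\le k\le2Lk_0$. Hence each of $k$, $Mk^2/B$ and $A/(Bk)$ is $\tO(M^{1/3}A^{2/3}/B+\sqrt{A/B})$. If $k^4\le B$, run TSS and apply Theorem~\ref{thm:unb} and Lemmas~\ref{lem:var} and~\ref{lem:mem}. If $k^4>B$, then $M/\sqrt B<Mk^2/B$, so NSS suffices.

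Run whichever algorithm has the smaller bound, and abort it if it exceeds that bound. The last statement is the case $A=2M\kappa$.
\end{proof}

\section{Comparison with All One-Pass Algorithms}

We now show that the square-root term cannot be avoided. The proof adds up divergence one edge at a time, as in \cite{DGKR,JT}. Hidden signs and second-level Fourier bounds were used in \cite{GKKRW} and, for graph streams, in \cite{KKS,KP}. To obtain the right power of $\eps$ we hide a vector at each site instead of a sign. This uses the fact, familiar from random geometric graphs \cite{BDER}, that vectors of dimension $R$ bias a triangle by about $R^{-1/2}$.

\subsection{The graphs}\label{sec:graphs}
Let $0<\eps\le1/10$, and let $b,d,r$ be positive integers with $d$ even. Put $h=dr+1$, $N=2bh$ and $M=bhd/2$. For a large constant $C_2$, assume that
\begin{equation}\label{eq:range}
r\ge\eps^{-2},\qquad d\ge C_2\log N,\qquad bd^3\ge C_2\eps^{-2}.
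\end{equation}
Let $\mathcal F$ be the family of graphs with $N$ nodes, $M$ edges, maximum degree at most $2d$, and at least $\Delta_0=bd^3/100$ triangles. On $\mathcal F$ we may take $A=2dM$, and then $A/\Delta_0=\Theta(r)$.

Let $\lambda=8\ln N$, $R=\lfloor1/(100\eps^2\lambda^3)\rfloor$ and $\gamma=(R\lambda)^{-1/2}$. If the floor is zero, use $R=\gamma=1$ instead. In both cases,
\begin{equation}\label{eq:R}
\gamma^2R\le1,\qquad \gamma^3R\ge10\eps,\qquad \frac1{200\eps^2\lambda^3}\le R\le r .
\end{equation}
Take $b$ blocks of $h$ \emph{sites}. By a \emph{pair} we mean two sites in the same block, so there are $P=b\binom h2=Mr$ pairs. Give each site $u$ an independent uniform vector $x_u\in\{\pm1\}^R$. For a pair $e=\{u,v\}$ put $z_e=\gamma\langle x_u,x_v\rangle$, and let $\bar z_e$ be $z_e$ clipped to $[-1,1]$. If $R=\gamma=1$, nothing is clipped. Otherwise Hoeffding's inequality gives $\Pr(|z_e|>t)\le2\exp(-\lambda t^2/2)$, and integrating this tail gives
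\begin{equation}\label{eq:clip}
\E(z_e-\bar z_e)^2\le\exp(-\lambda/2)=N^{-4}.
\end{equation}

We define two distributions $\mathcal P_0$ and $\mathcal P_1$ on streams. The nodes are $(u,+1)$ and $(u,-1)$ for all sites $u$. Each pair $e$ receives a uniform sign $a_e$ and a second sign $y_e$, all independent given $x$. Given $x$, the mean of $y_e$ is $0$ under $\mathcal P_0$ and $\bar z_e$ under $\mathcal P_1$. Independently, draw pairs $e_1,\dots,e_M$ uniformly without replacement. If $e_t=e=\{u,v\}$ with $u<v$, the $t$-th edge joins $(u,a_e)$ and $(v,a_ey_e)$. The resulting graph is simple and has $M$ edges. Given the graph, their order is uniform.

\subsection{The triangle counts}\label{sec:counts}
Every triangle lies over three distinct sites $u,v,w$ of one block, and such a triple carries at most one triangle. Suppose its three pairs are drawn. Under $\mathcal P_0$ it carries a triangle with probability $1/8$. Under $\mathcal P_1$, given $x$, the probability is
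\[
\sum_{\sigma\in\{\pm1\}^3}\frac{(1+\sigma_u\sigma_v\bar z_{uv})(1+\sigma_v\sigma_w\bar z_{vw})(1+\sigma_w\sigma_u\bar z_{wu})}{64}=\frac{1+\bar z_{uv}\bar z_{vw}\bar z_{wu}}8 .
\]
We have $\E[z_{uv}z_{vw}z_{wu}]=\gamma^3R$. Any two of the three factors are independent, and each has second moment at most one. By \eqref{eq:clip} and the Cauchy--Schwarz inequality, clipping changes the expectation by at most $3N^{-2}\le\eps$. So $\E\Delta$ equals $\mu$ under $\mathcal P_0$ and is at least $(1+9\eps)\mu$ under $\mathcal P_1$, where
\[
\mu=\frac b8\binom h3\frac{M(M-1)(M-2)}{P(P-1)(P-2)}\in\Big[\frac{bd^3}{50},\frac{bd^3}{48}\Big].
\]

Consider two triples with no common pair. The events that their pairs are drawn are negatively correlated. The events that their signs form triangles are independent. This holds even if they share a site $v$, since by symmetry the conditional probabilities do not depend on $x_v$. Their covariance is thus at most zero. Each triple shares a pair with at most $3h$ others, and each of these needs two further pairs to be drawn. Under both distributions, therefore,
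\[
\frac{\var(\Delta)}{(\E\Delta)^2}\le\frac{1+3h/r^2}{\E\Delta}\le\frac{50}{bd^3}+\frac{300}{d^2r}\le\frac{\eps^2}{400},
\]
by \eqref{eq:range}. The number of drawn pairs at a site is hypergeometric with mean $d$, so it exceeds $2d$ with probability at most $\exp(-d/3)$. By Chebyshev's inequality and a union bound, with probability at least $0.98$ the graph belongs to $\mathcal F$ and $\Delta$ is within a factor $1\pm\eps/2$ of its mean.

\subsection{The lower bound}
The next lemma limits what a small memory can know about the inner products. Its first step is the decoupling argument for the Hanson--Wright inequality \cite{RV}.

\begin{lemma}\label{lem:level}
Let $S$ be a random variable, jointly distributed with $x$, that takes at most $2^m$ values, where $m\ge1$. Then
\[
\E\sum_{u<v}\big(\E[\langle x_u,x_v\rangle\mid S]\big)^2=O(Rm+m^2).
\]
\end{lemma}

\begin{proof}
Let $c_{uv}=c_{vu}$ be real numbers with $\sum_{u<v}c_{uv}^2=1$, let $0<\theta\le1/4$, and let $\xi$ be a vector of uniform signs. For a uniformly random set $I$ of sites,
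\[
\sum_{u<v}c_{uv}\xi_u\xi_v=2\,\E_I\sum_{u\in I,\,v\notin I}c_{uv}\xi_u\xi_v .
\]
Fix $I$, and let $\nu_j$ be the singular values of the matrix $(c_{uv})_{u\in I,v\notin I}$. Then $\sum_j\nu_j^2\le1$. Since $\cosh t\le\exp(t^2/2)$, replacing the signs on one side and then on the other by standard Gaussians can only increase the exponential moment. Hence
\[
\E\exp\Big(2\theta\sum_{u\in I,\,v\notin I}c_{uv}\xi_u\xi_v\Big)\le\prod_j(1-4\theta^2\nu_j^2)^{-1/2}\le\exp(4\theta^2).
\]
Put $Q=\sum_{u<v}c_{uv}\langle x_u,x_v\rangle$. Jensen's inequality over $I$ and the independence of the $R$ coordinates give $\E\exp(\theta Q)\le\exp(4R\theta^2)$.

Fix a value of $S$, and write its probability as $\exp(-\eta)$. Let $g$ be the vector of conditional means of the $\langle x_u,x_v\rangle$ given this value. If $g\neq0$, take $c=g/\|g\|_2$, so that the conditional mean of $Q$ is $\|g\|_2$. By Jensen's inequality, $\theta\|g\|_2\le\eta+4R\theta^2$. Choosing $\theta=\min\{1/4,\sqrt{\eta/(4R)}\}$ gives $\|g\|_2\le4\sqrt{R\eta}+4\eta$.

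Finally, regard $\eta$ as a function of $S$. As $S$ takes at most $2^m$ values, $\Pr(\eta>m\ln2+t)\le\exp(-t)$. So $\E\eta=O(m)$ and $\E\eta^2=O(m^2)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}. Suppose a one-pass algorithm returns a value in $(1\pm\eps)\Delta$ with probability at least $2/3$ on every graph of $\mathcal F$ presented in random order. Then the number of bits it uses is
\[
\Omega\Big(\frac{\sqrt r}{\eps\log^{3/2}N}\Big)=\Omega\Big(\frac{1}{\eps\log^{3/2}N}\sqrt{\frac A{\Delta_0}}\Big).
\]
\end{theorem}

\begin{proof}
Let the algorithm use $m\ge1$ bits. By Section~\ref{sec:counts}, comparing its output with $(1+4\eps)\mu$ identifies each of $\mathcal P_0$ and $\mathcal P_1$ with probability at least $2/3-0.02$. We can therefore fix its coins so that the two laws of its final state have total variation distance at least $1/4$.

Let $S_t$ be the state after $t$ edges, and put $V_t=(e_1,\dots,e_t,S_t)$. Let $\mathrm{KL}_t$ be the relative entropy of the law of $V_t$ under $\mathcal P_1$ with respect to its law under $\mathcal P_0$. Then $\mathrm{KL}_0=0$, and $\mathrm{KL}_M\ge1/8$ by Pinsker's inequality.

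The variable $V_t$ is a function of $(V_{t-1},e_t,a_{e_t},y_{e_t})$. Under both laws, given $V_{t-1}$ and $x$, the pair $e_t$ is uniform over the at least $P/2$ unused pairs, and $a_{e_t}$ is a uniform sign. Given $V_{t-1}$, $e_t=e$ and $a_e$, the sign $y_e$ has mean $0$ under $\mathcal P_0$ and mean $\E[\bar z_e\mid V_{t-1}]$ under $\mathcal P_1$. A sign with mean $\beta$ has relative entropy at most $\beta^2$ with respect to a uniform sign. By data processing and the chain rule,
\[
\mathrm{KL}_t-\mathrm{KL}_{t-1}\le\frac2P\,\E\sum_e\big(\E[\bar z_e\mid V_{t-1}]\big)^2,
\]
where the expectations are under $\mathcal P_1$.

Given $e_1,\dots,e_{t-1}$, the vectors $x$ are still uniform and $S_{t-1}$ takes at most $2^m$ values. So Lemma~\ref{lem:level} applies. With \eqref{eq:R} and \eqref{eq:clip}, it gives
\[
\E\sum_e\big(\E[\bar z_e\mid V_{t-1}]\big)^2\le2\gamma^2\,O(Rm+m^2)+2PN^{-4}=O(m+m^2/R).
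\]
Summing over the $M=P/r$ edges yields $m+m^2/R=\Omega(r)$. Since $R\le r$, we get $m=\Omega(\sqrt{Rr})$. The lower bound on $R$ in \eqref{eq:R} finishes the proof.
\end{proof}

\subsection{A consequence of Theorems~\ref{thm:main} and~\ref{thm:lower}}
On $\mathcal F$, Theorem~\ref{thm:main} with RSE $\eps/2$ uses $\tO\big(r/(\eps^2d^{1/3})+\sqrt r/\eps\big)$ words. By Chebyshev's inequality, its output misses $(1\pm\eps)\Delta$ with probability at most $1/4+1/N\le1/3$. The second term dominates when $d^{1/3}\ge\sqrt r/\eps$.

\begin{corollary}\label{cor}
Assume \eqref{eq:range} and $d\ge(\sqrt r/\eps)^3$. Up to powers of $\log N$, memory $\sqrt r/\eps$ is necessary and sufficient to estimate $\Delta$ on $\mathcal F$ within a factor $1\pm\eps$, with probability $2/3$, in one random-order pass.
\end{corollary}

For constant $\eps$ and $d\ge C_2\log N$, this covers the range $\max\{d^3,Md^{1/3}\}\le\Delta_0\le Md$, up to constant factors. Typical graphs from Section~\ref{sec:graphs} have $\Lambda=\Theta(Md)$ and $\Delta=\Theta(bd^3)$, so $\mathcal C=\Theta(1/r)$. The optimal memory is then about $1/(\eps\sqrt{\mathcal C})$, while \eqref{eq:pes} calls for a pool of about $1/(\eps^2\mathcal C)$ wedges.

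\section{Conclusion and Discussion}

TSS is an unbiased one-pass estimator whose error bound holds for every graph, however its triangles overlap. Its gain comes from reusing memory: it inspects far more wedges than it holds at any moment. In the range of Corollary~\ref{cor}, its error falls in inverse proportion to the memory rather than to its square root, and no one-pass algorithm does better by more than logarithmic factors.

The result has limits. We have not shown that the exponent $2/3$ in the first term of \eqref{eq:main} is optimal, and our lower bound covers only the range \eqref{eq:range}. TSS needs the stream length and the random order even for unbiasedness, whereas PES is unbiased in any order. Finally, our comparison is asymptotic. We have not optimized the constants or the logarithmic factors, and we report no experiments.

\end{document}
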